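# How Many Respondents Does Network Imputation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods for imputing egocentrically sampled networks let the number of respondents in every network diverge. We show that a fixed number suffices when many large networks are surveyed. Let individuals have $d$-dimensional latent types, and let networks differ through a $p$-dimensional latent type. For a generic smooth formation model, $n$ respondents per network identify the model among all exchangeable random graphs once $2^n\ge nd+p+3$. They also suffice to recover each network's subgraph densities and its respondents' centralities. If $2^n\le nd+p$, such recovery is impossible even when the model is known. The required number of respondents is therefore logarithmic in the latent dimension. Recovery is achieved by any imputation under which the respondents look like randomly chosen individuals, and plug-in GMM estimators are consistent.

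## 1 Introduction

Network surveys often cover many communities and ask only some members of each to list their links. Sun and Zhang (2026) impute the remaining links under a nonparametric dyadic model and prove that GMM estimators computed from the result are consistent. Three quantities diverge in their theory: the number of networks $M$, the network size $N$, and the number of respondents per network $n$. At a given bandwidth $h$, their condition $nh^d/\log N\to\infty$ makes $n$ exponential in the latent dimension $d$. This paper asks whether $n$ has to diverge at all.

It may seem that it must. Five respondents report a vanishing share of the links, and their average normalized degree misses the network's density by an amount that does not shrink with $N$. Nevertheless, for a generic model with $p$ latent dimensions at the network level, we prove that consistent imputation is

$$
\text{possible if } 2^n\ge nd+p+3,\qquad \text{impossible if } 2^n\le nd+p .
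$$

With four-dimensional types and a common formation process, exactly five respondents are needed. With one hundred dimensions, exactly ten are needed. The reason is that $n$ lists of friends cut the population into $2^n$ cells. The cell shares give $2^n-1$ precise measurements of $nd+p$ unknowns.

The result has three further features. First, identification holds against every exchangeable model, including nonsmooth and infinite-dimensional ones. Second, the imputation uses no bandwidth and no knowledge of $d$ or $p$. Third, the impossibility result applies even to a researcher who knows the model and wants only the total degree of a respondent's friends.

The main difficulty is that the map from types to cell shares is unknown, so counting equations does not establish identification. A rival model might reproduce the data while making the same person appear to have different types in different groups of respondents. We exclude this by combining a transversality bound with the canonical Ramsey theorem.

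Our results concern identification and consistency in dense networks. We give no convergence rates or simulations, the imputation is defined by a combinatorial search, and the cases $2^n-nd-p\in\{1,2\}$ remain open.

**Related literature.** Chandrasekhar and Lewis (2011) reconstruct sampled networks from a parametric model. Li, Wu, Levina and Zhu (2023) and Chan and Li (2023) use low-rank structure, and Sun and Zhang (2026) dispense with both restrictions. These guarantees use a growing sample within each network. Breza et al. (2020, 2023) infer latent positions from counts of friends with given traits. In our setting no traits are needed, because the respondents' lists serve as traits for one another.

A graphon is determined by all of its subgraph densities (Diaconis and Janson, 2008; Borgs, Chayes and Lovász, 2010) and, under spectral conditions, by the wheel densities of Bickel, Chen and Levina (2011). Neither family can be observed with a bounded number of respondents. Small subgraphs suffice for block models (Lovász and Sós, 2008; Allman, Matias and Rhodes, 2011; Grzesik, Král' and Pikhurko, 2023; Jochmans, 2024) and for the finitely forcible graphons of Lovász and Szegedy (2011). We treat generic models with continuous types in any dimension. Sogan and Rebafka (2026) identify latent positions from rooted motif densities, which in general involve links that are missing here.

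Methodologically, we use the notion of genericity of Sauer, Yorke and Casdagli (1991). Lemma 1 adapts the Fubini argument of Barański, Gutman and Śpiewak (2020) for almost-everywhere injectivity. The lacunary construction in Proposition 5 is of a kind familiar from higher-order autocorrelations (Grünbaum and Moore, 1995).

Section 2 describes the model and the imputation. Section 3 gives the main results, Section 4 treats downstream estimation, and Section 5 concludes. Proofs are in the appendices.

## 2 Method

### 2.1 Network Formation Model

Each network draws a latent type $\theta\in\Theta\subset\mathbb R^p$. Given $\theta$, individual types $\zeta_i\in\mathcal Z\subset\mathbb R^d$ are i.i.d. with density $\rho_\theta$. Given all types, undirected links form independently with

$$
\mathbb P(A_{ij}=1\mid\theta,\zeta_1,\zeta_2,\dots)=f_\theta(\zeta_i,\zeta_j),\qquad i<j,
$$

where $f_\theta$ is symmetric and $A_{ii}=0$. We take $d\ge1$ and $p\ge0$. When $p=0$, all networks share one formation process. Any covariates are absorbed into $\zeta_i$. We write $\mathbb Q$ for the law of the resulting graph on $\mathbb N$.

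**Example 1 (Logit model).** The benchmark specification of Sun and Zhang (2026) has degree heterogeneity and quadratic homophily:

$$
f(x,y)=\Lambda\Big(x_1+y_1+\sum_{l=2}^d\beta_l(x_l-y_l)^2\Big),\tag{2.1}
$$

where $\Lambda$ is the logistic function, $d\ge2$, and every $\beta_l\neq0$. Networks may differ through $\rho_\theta$.

### 2.2 Data

There are $M$ independent networks $A_1,\dots,A_M$ of size $N$. In each, $n$ respondents are drawn at random and labeled $[n]=\{1,\dots,n\}$. We observe the first $n$ rows of each adjacency matrix.

For a nonempty finite set $R$ of individuals, the share of the population linked to everyone in $R$ converges almost surely to the *overlap*

$$
T_R=t(\theta,\{\zeta_i\}_{i\in R}),\qquad t(\theta,C):=\int\prod_{x\in C}f_\theta(x,y)\,\rho_\theta(y)\,dy .
$$

For a *configuration* $z=(\theta,x_1,\dots,x_n)$, let $\tau(z)\in\mathbb R^{2^n-1}$ collect $t(\theta,\{x_i\}_{i\in R})$ over nonempty $R\subset[n]$. A large network reveals $T=\tau(z^*)$, where $z^*=(\theta,\zeta_1,\dots,\zeta_n)$.

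The pseudo-distance of Sun and Zhang (2026) also counts common neighbors, but it averages over the respondents. Overlaps average over the population, so they are accurate for fixed $n$.

### 2.3 Imputation

For a graph $B$ on $[N]$, let $\pi(B)$ be the law of the infinite graph $(B_{v_av_b})_{a,b\in\mathbb N}$, where $v_a=a$ for $a\le n$ and the other $v_a$ are i.i.d. uniform on $[N]$. Thus $\pi(B)$ records every subgraph density, including those rooted at the respondents. Define $\bar\pi(B)$ in the same way with all $v_a$ i.i.d. uniform. We use the distance

$$
\|\pi-\pi'\|=\sum_{k\ge1}2^{-k}\,\mathrm{TV}\big(\pi|_{[k]},\pi'|_{[k]}\big),
$$

under which the laws of graphs on $\mathbb N$ form a compact space.

> **Algorithm 1 (Representative imputation).** Among all graphs $B_1,\dots,B_M$ that agree with the observed rows, choose $\hat A_1,\dots,\hat A_M$ to minimize
> $$\Delta(B_1,\dots,B_M)=\Big\|\frac1M\sum_{m=1}^M\big(\pi(B_m)-\bar\pi(B_m)\big)\Big\| .$$

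The algorithm asks only that, pooled over networks, the respondents resemble random individuals. Exact minimization is unnecessary: our proofs cover any completion with $\Delta\to0$ in probability.

We call an imputation *consistent* if

$$
\frac1M\sum_{m=1}^M\|\pi(\hat A_m)-\pi(A_m)\|\xrightarrow{p}0 .\tag{2.2}
$$

Here the norm is inside the sum, so all but a vanishing fraction of the networks must be recovered individually. The criterion ignores the labels of nonrespondents, about each of whom we observe only $n$ bits.

## 3 Theory for Imputation

**Assumption 1 (Regularity Conditions).**

1. **(Asymptotics)** $n$ is fixed, and $M,N\to\infty$ at arbitrary rates.
2. **(Support)** $\Theta$ and $\mathcal Z$ are compact and convex with nonempty interiors, and $\theta$ has a positive density. If $p=0$, then $\Theta$ is a point.
3. **(Smoothness)** $f$ and $\rho$ are $C^1$ in all arguments, $0<f<1$, and $\rho>0$.

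Assumption 1 is maintained throughout. To define genericity, start from any $f^0$ satisfying it and set

$$
f=f^0+\sum_{k\ge1}\omega_kb_k .\tag{3.1}
$$

The $b_k$ are the monomials in $(\theta,x,y)$, symmetrized in $(x,y)$. The $\omega_k$ are independent and uniform on $[-\epsilon_k,\epsilon_k]$, where $\epsilon_k>0$ and $\sum_k\epsilon_k\|b_k\|_{C^1}$ is small enough to preserve Assumption 1.

A property holds *for generic $f$* if it holds with probability one for every $\rho$, every $f^0$, and every such sequence $(\epsilon_k)$. We define *generic $\rho$* likewise, holding $f$ fixed and using monomials in $(\theta,y)$ centered to integrate to zero in $y$. The perturbation is drawn once and is then part of the fixed model.

### 3.1 Identification

We say that $n$ respondents are *located* if $z^*=g(T)$ almost surely for some measurable $g$.

**Lemma 1.** *If $2^n\ge nd+p+2$, then for generic $f$, $n$ respondents are located, and $T_{\{1\}}\ne T_{\{2\}}$ almost surely.*

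The decoder $g$ depends on the unknown model, so Lemma 1 does not yield an estimator. We say that $n$ respondents *identify* $\mathbb Q$ if no other exchangeable law of a graph on $\mathbb N$ gives the same distribution to the first $n$ rows.

**Theorem 2 (Identification).** *If $2^n\ge nd+p+3$, then for generic $f$, $n$ respondents identify $\mathbb Q$.*

The distribution of $n$ rows is determined by the densities of graphs with a vertex cover of size $n$. For $p=0$, Theorem 2 therefore says that a generic $d$-dimensional graphon is forced, among all graphons, by the graphs with vertex cover number at most $(1+o(1))\log_2d$.

### 3.2 The number of respondents

Let $U(A)=N^{-2}\sum_{j,k}A_{1j}A_{jk}$ be the normalized total degree of the first respondent's friends.

**Theorem 3 (Threshold).** *For generic $f$, the following hold.*

*(i) If $2^n\ge nd+p+3$, Algorithm 1 is consistent.*

*(ii) If $2^n\le nd+p$, no imputation is consistent. Indeed, there is $c>0$ such that all estimators $\hat U_m$ based on the observed rows and on knowledge of the model satisfy*

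$$
\liminf\frac1M\sum_{m=1}^M\mathbb E\big(\hat U_m-U(A_m)\big)^2\ge c .
$$

Unless $(d,p)=(1,0)$, at most one value of $n$ is left undecided. In the following cases the theorem gives the exact minimum.

| $(d,p)$ | (3, 0) | (4, 0) | (4, 20) | (10, 0) | (10, 100) | (100, 0) |
|---|---|---|---|---|---|---|
| Respondents needed | 4 | 5 | 6 | 6 | 8 | 10 |

**Remark.** Part (ii) concerns the recovery of individual networks from link data. It does not assert that $\mathbb Q$ is unidentified, and observed covariates could lower the threshold.

### 3.3 Specific models

A statement about generic $f$ says nothing about a given functional form. For the benchmark model, genericity of the type distribution suffices, at the cost of at most one additional respondent.

**Theorem 4 (Example 1, continued).** *Let $f$ be given by (2.1). If $2^{n-1}\ge(n-1)d+p+2$, then for generic $\rho$, $n$ respondents identify $\mathbb Q$ and Algorithm 1 is consistent.*

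Some genericity is needed. In particular, it cannot be replaced by the informativeness condition of Sun and Zhang (2026), which requires that for some $c>0$,

$$
\sup_{x''}\Big|\int f(x'',y)\big(f(x,y)-f(x',y)\big)\rho(y)\,dy\Big|\ge c\|x-x'\|\quad\text{for all }x,x' .\tag{3.2}
$$

**Proposition 5 (Counterexample).** *There is a model with $p=0$, $d=4$, polynomial $f$ and analytic $\rho$ that satisfies Assumption 1 and (3.2) but is not identified by any finite number of respondents.*

## 4 Theory for Downstream Estimation

Let $\pi^*$ be the conditional law of the infinite network given $z^*$ and the links among the respondents. A bounded statistic $s$ is *regular* if, for almost every value of $\pi^*$, the sequence $s(B_k)$ converges whenever $\pi(B_k)\to\pi^*$. Rooted and unrooted subgraph densities are regular. Consider a moment function $\psi(s(A_m),W_m,Y_m,\alpha)$ with observed covariates $W_m$ and outcomes $Y_m$.

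**Assumption 2 (GMM).**

1. **(Regularity)** $s$ is a finite vector of regular statistics.
2. **(Lipschitz)** $\psi$ is Lipschitz in $s$, uniformly in $\alpha$, with a constant $L(W_m,Y_m)$ such that $M^{-1}\sum_mL(W_m,Y_m)^2=O_p(1)$.
3. **(Complete data)** The complete-data sample moments converge in probability, uniformly on a compact parameter set, to a continuous function whose only zero is $\alpha_0$. The weight matrix converges in probability to a positive definite matrix.

**Theorem 6 (Consistency of GMM).** *Under Assumption 2 and the conditions of Theorem 3(i) or Theorem 4, the GMM estimator that replaces $A_m$ by $\hat A_m$ is consistent for $\alpha_0$.*

**Example 2 (Regression on centrality).** Let $\lambda$ be the largest eigenvalue of $B/N$, and let $\phi$ be a corresponding nonnegative eigenvector with mean square one. Appendix C shows that $s=(\lambda,\lambda\phi_1)'$ is regular. The respondent-level regression $Y_m=\alpha_C+\alpha_1\phi_1(A_m)+e_m$ is then covered by the moment function

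$$
\psi=s\,(\lambda Y_m-\alpha_C\lambda-\alpha_1\lambda\phi_1),
$$

which is least squares with weights $\lambda^2$.

## 5 Conclusion

When many large networks are surveyed, the overlaps among a few lists of friends generically determine the rest of each network's structure. The number of lists required grows only logarithmically with the latent dimension. Convergence rates, efficient computation, and the two borderline cases remain open.

## Appendix A. Generic Models

A *point* is a pair $(\theta,x)$ in the interior of $\Theta\times\mathcal Z$. A *face* is a nonempty finite set of points with a common $\theta$, written $(\theta,C)$, and its *value* is $t(\theta,C)$. A configuration is *admissible* if it consists of $n$ distinct points. Values are $C^1$ jointly in the points and in $f,\rho\in C^1$.

**Lemma A.1.** *Let $\beta$ be the perturbed function ($f$ or $\rho$), let $O\subset\mathbb R^a$ be open, and let $\Phi(\beta,y)\in\mathbb R^c$ be $C^1$, with $c>a\ge0$. With probability one, there is no $y\in O$ at which $\Phi=0$ and $D_\beta\Phi$ is onto.*

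**Proof.** The $b_k$ span a dense subspace of the space of perturbations. So if $D_\beta\Phi$ is onto, its restriction to the span of $b_1,\dots,b_L$ is onto for some $L$. Fix $L$ and condition on $(\omega_k)_{k>L}$. The zeros $(\omega_1,\dots,\omega_L,y)$ at which this restriction is onto form a $C^1$ manifold of dimension $L+a-c<L$. Its projection to $\mathbb R^L$ is Lebesgue null. Take the union over $L$. ∎

**Lemma A.2.** *For generic $f$, the following hold simultaneously for all choices of points and faces.*

*(i) For distinct points $(\theta,x_1),\dots,(\theta,x_k)$, the $2^k$ functions $\prod_{i\in R}f_\theta(x_i,\cdot)$, $R\subset[k]$, are linearly independent.*

*(ii) The derivatives $D_ft$ of finitely many distinct faces are linearly independent.*

*(iii) If $c$ distinct faces involve $a$ values of $\theta$ and $b$ points, and take $v$ distinct values, then*

$$
c-v\le pa+db.\tag{A.1}
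$$

**Proof.** (i) We use induction on $k$, the case $k=0$ being trivial. A nontrivial relation has the form $f_\theta(x_k,\cdot)Q_1+Q_0=0$, where $Q_0,Q_1$ are combinations of products over subsets of $[k-1]$. The induction hypothesis gives $Q_1\not\equiv0$.

Evaluate the relation at more than $p+kd+2^k$ distinct rational types $y_l\notin\{x_1,\dots,x_k\}$ with $Q_1(y_l)\ne0$. The unknowns are $\theta$, the $x_i$ and the $2^k$ coefficients. The derivative in $f$ is onto, because $f_\theta(x_k,y_l)$ can be changed without changing any other $f_\theta(x_i,y_{l'})$. Lemma A.1, applied to each of the countably many choices of $(y_l)$, excludes such a relation.

(ii) Suppose $\sum c_{\theta,C}D_ft(\theta,C)=0$. Fix a point $(\theta,x)$ of one of the faces, and let $E$ be the set of types that occur with this $\theta$. Take the direction

$$
\delta f_{\theta'}(x',y)=\kappa(\theta')\big[\chi(x')h(y)+h(x')\chi(y)\big],
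$$

with $\kappa,\chi,h$ smooth. Here $\kappa$ is one at $\theta$ and zero at the other network types involved, $\chi$ is one at $x$ and zero on $E\setminus\{x\}$, and $h$ vanishes on $E$. We obtain

$$
\int h(y)\sum_{C\ni x}c_{\theta,C}\prod_{x'\in C\setminus\{x\}}f_\theta(x',y)\,\rho_\theta(y)\,dy=0 .
$$

Since $h$ is otherwise arbitrary, the sum vanishes identically. By (i), $c_{\theta,C}=0$ for all $C\ni x$.

(iii) Fix the combinatorial pattern of the faces and their partition into $v$ classes of equal value. There are countably many such patterns. The points range over an open subset of $\mathbb R^{pa+db}$. Equating each value to that of a representative of its class gives $c-v$ equations, whose derivatives are independent by (ii). Apply Lemma A.1. ∎

**Proof of Lemma 1.** Fix an admissible $z$. We show that, with probability one, no admissible $z'\ne z$ has $\tau(z')=\tau(z)$. There are three cases.

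(a) If $\theta'\ne\theta$, use all $2^n-1$ equations. There are $nd+p<2^n-1$ unknowns.

(b) Suppose $\theta'=\theta$ and $I=\{i:x_i'\notin\{x_1,\dots,x_n\}\}$ has $k\ge1$ elements. Fix $I$ and the remaining coordinates, for which there are finitely many choices. Use the equations with $R\cap I\ne\emptyset$. By concavity in $k$, their number is
$$2^n-2^{n-k}\ge\frac kn(2^n-1)>kd,$$
which exceeds the number of unknowns.

(c) If $z'$ is a nontrivial permutation of $z$, then $t(\theta,\{x_i\})=t(\theta,\{x_j\})$ for some $i\ne j$. This is one equation with no unknowns.

In each case, every equation used contains a face that appears nowhere else in the system. Lemma A.2(ii) makes the derivative onto, and Lemma A.1 applies.

The set of $(\omega,z)$ for which such a $z'$ exists is $\sigma$-compact. By Fubini's theorem, for almost every $\omega$ the map $\tau$ is injective on a Borel set of full measure. It has a Borel inverse there by the Lusin–Souslin theorem. Case (c) and Fubini's theorem also give the claim about degrees. ∎

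## Appendix B. Identification

Suppose $n\ge2$ respondents are located. A *rival* is an exchangeable law $\mathbb Q'$ whose first $n$ rows have the same distribution as under $\mathbb Q$. By the Aldous–Hoover theorem, its links are conditionally independent with probabilities $w_\eta(\xi_i,\xi_j)$, where $\eta,\xi_1,\xi_2,\dots$ are i.i.d. uniform on $[0,1]$ and $w$ is measurable and symmetric. Its overlaps are $T_R=\int\prod_{i\in R}w_\eta(\xi_i,y)\,dy$.

For each set $S$ of $n$ individuals, apply the true decoder $g$ to $(T_R)_{R\subset S}$. This gives points $P_i^S=(\theta^S,x_i^S)$ for $i\in S$. The vector $(T_R)_{R\subset S}$ has the same law under both models. So almost surely, for all $S$, the decoded configuration is admissible, it does not depend on how $S$ is ordered, and the face $\{P_i^S:i\in R\}$ has value $T_R$.

Call the rival *coherent* if

$$
P_1^{[n]}=P_1^{[n-1]\cup\{n+1\}}\quad\text{almost surely.}\tag{B.1}
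$$

**Lemma B.1.** *A coherent rival equals $\mathbb Q$.*

**Proof.** By exchangeability and repeated swaps, $P_i^S$ does not depend on the choice of $S\ni i$. Hence $\theta^S$ does not depend on $S$ at all.

Two variables that are almost surely equal and conditionally independent are measurable with respect to the conditioning variables. Applied to two disjoint sets $S$, this gives $\theta^S=\vartheta(\eta)$. Applied to two sets that meet only in $i$, it gives $x_i^S=\varphi_\eta(\xi_i)=:x_i$. By exchangeability, $\varphi$ is the same for every $i$.

The vector $(\vartheta,x_1,x_2,T_{\{1,2\}},A_{12})$ is a function of the first $n$ rows. It therefore has the law of $(\theta,\zeta_1,\zeta_2,T_{\{1,2\}},A_{12})$ under $\mathbb Q$. We use this three times.

First, let $\mu_\theta$ have density $\rho_\theta$, and let $\mu'_\eta$ be the law of $x_1$ given $\eta$. For each Borel set $E$,

$$
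\mathbb E[\mu'_\eta(E)\mid\vartheta]=\mu_\vartheta(E),\qquad \mathbb E[\mu'_\eta(E)^2\mid\vartheta]=\mu_\vartheta(E)^2 .
$$

The conditional variance is zero, so $\mu'_\eta=\mu_\vartheta$ almost surely. Thus $V:h\mapsto h\circ\varphi_\eta$ is an isometry from $L^2(\mu_\vartheta)$ into $L^2[0,1]$.

Second, $T_{\{1,2\}}=t(\vartheta,\{x_1,x_2\})$ almost surely. For the integral operators $\mathsf W$ and $\mathsf F$ with kernels $w_\eta$ and $f_\vartheta$, this says $\mathsf W^2=V\mathsf F^2V^*$. Taking traces and expectations gives $\mathbb E\,w_\eta(\xi_1,\xi_2)^2=\mathbb Ef_\vartheta(x_1,x_2)^2$.

Third,

$$
\mathbb E[w_\eta(\xi_1,\xi_2)f_\vartheta(x_1,x_2)]=\mathbb E[A_{12}f_\vartheta(x_1,x_2)]=\mathbb Ef_\vartheta(x_1,x_2)^2 .
$$

Hence $\mathbb E\big(w_\eta(\xi_1,\xi_2)-f_\vartheta(x_1,x_2)\big)^2=0$. The rival has the same type distributions and link probabilities as the true model. ∎

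We use the following product form of the canonical Ramsey theorem of Erdős and Rado (1950).

> For all $n,K$ there is $L$ with the following property. For any map on $V_1\times\dots\times V_n$ with $|V_k|\ge L$, there are subsets $V_k'\subset V_k$ of size $K$ and a set $J\subset[n]$ such that two tuples in $\prod_kV_k'$ have the same image exactly when they agree on $J$.

The usual statement concerns increasing $n$-tuples. The product form follows by splitting a canonical set of size $nK$ into consecutive blocks. The conclusion survives further shrinking, so it can be obtained for finitely many maps at once.

**Proof of Theorem 2.** The hypothesis forces $n\ge3$. Fix $f$ satisfying Lemmas 1 and A.2. By Lemma B.1, it suffices to show that every rival is coherent.

Under any rival, the degrees $T_{\{i\}}$ are almost surely distinct, and the single point $P_i^S$ has value $T_{\{i\}}$. Consequently, *a decoded point determines the individual to whom it belongs.*

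**Step 1: A large incoherent array.** Suppose the equality in (B.1) fails with probability $\delta>0$. This event depends only on $(\eta,\xi_1,\dots,\xi_{n+1})$. Take disjoint sets of individuals $V_1,\dots,V_{n+1}$ of size $L$. Jensen's inequality, applied one coordinate at a time, shows that with probability at least $\delta^{L^{n+1}}$,

$$
P_{i_1}^{\{i_1,\dots,i_n\}}\ne P_{i_1}^{\{i_1,\dots,i_{n-1},i_{n+1}\}}\quad\text{for all }(i_1,\dots,i_{n+1})\in\textstyle\prod_kV_k .\tag{B.2}
$$

Fix such a realization, outside the null sets above. Consider the two boxes $V_1\times\dots\times V_n$ and $V_1\times\dots\times V_{n-1}\times V_{n+1}$. On each there are $n+1$ maps, which send a tuple to its decoded network type and to its $n$ decoded points. For $L$ large, we can shrink every $V_k$ to size $K=n(2^n+nd+p)+1$ so that all these maps are canonical.

**Step 2: Within a box, each point depends only on its owner.** In one box, let $J_0$ be the canonical index set of the network type, and $J_k$ that of the $k$th point. A point determines both its network type and its owner, so $J_k\supset J_0\cup\{k\}$.

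Suppose that a largest set $J$ among $J_1,\dots,J_n$ has size $j\ge2$. Put $I=\{k\in[n]:J_k\supset J\}$ and $a=|I|\ge1$. For $k\in I$ we have $k\in J_k=J$. Hence $I\subset J$ and $a\le j$.

Freeze the coordinates outside $J$, leaving $K^j$ tuples. For each tuple, take the faces formed by the positions in $R$, where $R$ ranges over

$$
\mathcal R=\{R\subset[n]:R\cap I\ne\emptyset,\ R\not\supset J\},\qquad|\mathcal R|=2^n\big(1-2^{-a}-2^{-j}\big).
$$

We count the terms in (A.1).

- *Faces.* A face determines $R$, and its point in any position of $R\cap I$ determines the tuple. So there are $|\mathcal R|K^j$ distinct faces.
- *Values.* The value of a face is the overlap of its owners. Since $R\not\supset J$, there are at most $|\mathcal R|K^{j-1}$ values.
- *Points.* There are at most $aK^j+nK^{j-1}$.
- *Network types.* There are at most $K^{j-1}$, unless $J_0\supset J$, in which case $a=n$. So there are at most $(a/n)K^j+K^{j-1}$.

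Dividing (A.1) by $K^j$ gives

$$
|\mathcal R|\le\frac an(nd+p)+\frac{2^n+nd+p}{K}<\frac an(nd+p+1).\tag{B.3}
$$

On the other hand, $q(b)=(1-2^{1-b})/b$ is nonincreasing on the integers $b\ge2$, with $q(2)=1/4$. Since $j\ge\max(a,2)$,

$$
|\mathcal R|\ge a2^nq(\max(a,2))\ge a2^nq(n)=\frac an(2^n-2)\ge\frac an(nd+p+1).
$$

This contradicts (B.3). Therefore $J_k=\{k\}$ for all $k$ and $J_0=\emptyset$, in both boxes.

**Step 3: Comparing the boxes.** Because $n\ge3$, both boxes contain $V_1$ and $V_2$. By Step 2, each $i\in V_1\cup V_2$ has a single point $P_i$ in the first box and a single point $P_i'$ in the second. By (B.2), $P_i\ne P_i'$ for $i\in V_1$.

For $(i,i')\in V_1\times V_2$, the faces $\{P_i,P_{i'}\}$ and $\{P'_i,P'_{i'}\}$ both have value $T_{\{i,i'\}}$. This gives $2K^2$ distinct faces with at most $K^2$ values, $4K$ points and two network types. Then (A.1) yields $K^2\le2p+4dK$, which is false for our $K$. ∎

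## Appendix C. Consistency and Impossibility

**Lemma C.1.** *If $n$ respondents are located and identify $\mathbb Q$, then Algorithm 1 is consistent.*

**Proof. Step 1: Preliminaries.** Let $\mathcal D$ be the closure of $\{\pi(B):B\text{ a finite graph}\}$. For $\pi\in\mathcal D$, draw $G\sim\pi$ and let $G_L$ be its restriction to $[L]$. We claim that

$$
\sup_{\pi\in\mathcal D}\mathbb E\|\pi(G_L)-\pi\|\to0\qquad(L\to\infty).\tag{C.1}
$$

Let $\pi=\pi(B)$, and let $H$ be an event on the first $k$ vertices. Then $\pi(G_L)(H)$ is an average of indicators indexed by $[L]^{k-n}$. All but an $O(1/L)$ fraction have mean $\pi(H)$, and all but an $O(1/L)$ fraction of pairs are independent. This gives a bound uniform in $B$. The expectation in (C.1) is continuous in $\pi$, so the bound extends to $\mathcal D$.

By (C.1), the law of a random element $\Pi$ of $\mathcal D$ is the limit of the laws of $\pi(G_L)$ with $G\sim\mathbb E\Pi$. Thus *the law of $\Pi$ is determined by its mean.*

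The same variance calculation, conditional on $z^*$ and the links among respondents, gives $\pi(A)\to\pi^*$ in probability. Also, $\mathbb E\pi(A)$ and $\mathbb E\bar\pi(A)$ both converge to $\mathbb Q$. Chebyshev's inequality therefore gives

$$
\Delta(\hat A_1,\dots,\hat A_M)\le\Delta(A_1,\dots,A_M)\xrightarrow{p}0 .
$$

**Step 2: The imputed networks have the correct law.** Draw $m$ uniformly from $[M]$. By compactness, every subsequence has a further subsequence along which $(\pi(A_m),\pi(\hat A_m))$ converges in law, say to $(\Pi,\hat\Pi)$. Then $\Pi$ has the law of $\pi^*$, and $\mathbb E\Pi=\mathbb Q$.

The imputation preserves the observed rows, so $\Pi$ and $\hat\Pi$ almost surely have the same marginal on the first $n$ rows. Each $\bar\pi(\hat A_m)$ is exchangeable and $\Delta\to0$, so $\mathbb E\hat\Pi$ is exchangeable. Identification gives $\mathbb E\hat\Pi=\mathbb Q$. By Step 1, $\hat\Pi$ has the law of $\pi^*$.

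**Step 3: Each network is matched correctly.** The marginal of $\pi^*$ on the first $n$ rows determines $T$ and the links among respondents. Since $z^*=g(T)$, the law $\pi^*$ is almost surely a fixed measurable function of this marginal. The same function recovers both $\Pi$ and $\hat\Pi$, so $\Pi=\hat\Pi$ almost surely. Hence $\mathbb E\|\pi(\hat A_m)-\pi(A_m)\|\to0$, which gives (2.2). ∎

**Proof of Theorem 3.** Part (i) follows from Lemma 1, Theorem 2 and Lemma C.1. For part (ii), define

$$
\bar f_\theta(y)=\int f_\theta(y,y')\rho_\theta(y')\,dy',\qquad u_i(z)=\int f_\theta(x_i,y)\bar f_\theta(y)\rho_\theta(y)\,dy .
$$

**Step 1: Reduction.** By the proof of Lemma C.1, $U(A)\to u_1(z^*)$ in $L^2$. Let $A^\circ$ denote the links among respondents. Given $z^*$, the other observed columns are i.i.d., are independent of $A^\circ$, and have a law determined by $T$. Other networks are independent of this one. So the limiting risk is at least $\mathbb E\operatorname{Var}(u_1\mid T,A^\circ)$.

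Since $\mathbb P(A^\circ=0\mid z^*)\ge c'$ for a constant $c'>0$, this is at least $c'\,\mathbb E\operatorname{Var}(u_1\mid T)$. By exchangeability, it suffices to show that some $u_i$ is not almost everywhere a function of $\tau$.

**Step 2: One kernel with a rank increase.** Let $r$ be the largest rank of $D_z\tau$ over admissible $z$ and all symmetric real $C^1$ kernels. Let it be attained by the kernel $f^1$ at $z_0=(\theta_0,x_1,\dots,x_n)$. As $r\le2^n-1<nd+p$, there is $v\ne0$ with $D_z\tau(z_0)v=0$. Choose $i$ with $(v_\theta,v_{x_i})\ne0$.

Let $\mathcal V$ be the span of the products $\prod_{j\in R}f^1_{\theta_0}(x_j,\cdot)$, $R\subset[n]$, including the constant. We may assume $\bar f^1_{\theta_0}\notin\mathcal V$. Otherwise add $h_1(x)h_1(y)$ to $f^1$, where $h_1\notin\mathcal V$ is a nonnegative bump vanishing near the $x_j$. This leaves $\tau$ unchanged near $z_0$.

There is then a smooth $h$, vanishing near the $x_j$, that is orthogonal to $\mathcal V$ in $L^2(dy)$ and has $\int h\bar f^1_{\theta_0}\,dy=1$. Choose a smooth $\gamma(\theta,x)$ such that:

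- $\gamma$ vanishes for $x$ near each $x_j$ with $j\ne i$;
- $\int\gamma(\theta,x)\,dx=0$ for all $\theta$;
- at $(\theta_0,x_i)$, $\gamma$ is zero and has nonzero derivative along $(v_\theta,v_{x_i})$.

Add to $f^1$ the kernel

$$
\frac{\gamma(\theta,x)h(y)+h(x)\gamma(\theta,y)}{\rho_\theta(x)\rho_\theta(y)} .
$$

The function $\bar f^1$ does not change. Near $z_0$, the overlap of $R$ changes only if $i\in R$, and then by

$$
\frac{\gamma(\theta,x_i)}{\rho_\theta(x_i)}\int h(y)\prod_{j\in R\setminus\{i\}}f^1_\theta(x_j,y)\,dy .
$$

Both factors vanish at $z_0$, so $D_z\tau(z_0)$ is unchanged. But $u_i$ changes by $\gamma(\theta,x_i)\rho_\theta(x_i)^{-1}\int h\bar f^1_\theta\,dy$, whose derivative along $v$ is nonzero. So for one of the two kernels, $D_z(\tau,u_i)(z_0)$ has rank $r+1$.

**Step 3: Generic kernels.** By Step 2, some minor of $D_z(\tau,u_i)(z_0)$ of order $r+1$ is a nonzero continuous polynomial in $f$. Any such polynomial is almost surely nonzero under (3.1). Indeed, if it is not constant, one of its directional derivatives is almost surely nonzero by induction on the degree, and Lemma A.1 applies with $a=0$ and $c=1$.

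Thus, for generic $f$, the ranks of $D_z\tau$ and $D_z(\tau,u_i)$ equal $r$ and $r+1$ near $z_0$. By the constant rank theorem, there are local coordinates in which $\tau$ depends only on the first $r$ coordinates and $u_i$ is the next one. Hence $u_i$ is not almost everywhere a function of $\tau$.

Finally, $U(B)$ is the probability of a two-step path under $\pi(B)$. So (2.2) would make the risk of $U(\hat A_m)$ vanish. ∎

**Proof of Theorem 6.** Draw $m$ uniformly. Both $\pi(A_m)$ and $\pi(\hat A_m)$ are within $o_p(1)$ of $\pi_m^*$, whose law is fixed. By regularity, the oscillation of $s$ over $\{B:\|\pi(B)-\pi^*\|<\delta\}$ tends to zero almost surely as $\delta\to0$. Since $s$ is bounded,

$$
M^{-1}\sum_m\|s(\hat A_m)-s(A_m)\|^2\xrightarrow{p}0 .
$$

By the Cauchy–Schwarz inequality, the imputed and complete-data sample moments differ by $o_p(1)$ uniformly in $\alpha$. The GMM criterion therefore converges uniformly to a continuous function uniquely minimized at $\alpha_0$, and consistency follows by compactness. ∎

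**Verification of Example 2.** We have $\lambda\phi_i=N^{-1}\sum_jB_{ij}\phi_j\in[0,1]$. Since $\phi$ has mean square one, it follows that $\bar\phi:=N^{-1}\sum_j\phi_j\ge\lambda$.

Suppose $\pi(B_k)\to\pi^*$. Convergence of subgraph densities implies that the extreme eigenvalues of the normalized adjacency matrices converge to those of the kernel $f_\theta$ (Lovász, 2012, Section 11.6). By Jentzsch's theorem, the top eigenvalue of a strictly positive kernel is simple and exceeds all others in modulus. Let $\lambda_2$ be the largest modulus of the remaining eigenvalues of $B/N$. Then

$$
\big((B/N)^l\mathbf 1\big)_1=\lambda^l\bar\phi\,\phi_1+O(\lambda_2^{l-1}),\qquad N^{-1}\mathbf 1'(B/N)^{2l}\mathbf 1=\lambda^{2l}\bar\phi^2+O(\lambda_2^{2l}).
$$

The left sides are path probabilities under $\pi(B)$, so they converge along $B_k$ for each $l$. The first divided by the square root of the second approximates $\phi_1$ with an error that decays geometrically in $l$, uniformly in large $k$. Hence $\phi_1(B_k)$ converges. ∎

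## Appendix D. Specific Models

**Proof of Theorem 4.** Put $k=n-1$. It suffices to show that $k$ respondents are located. Then $n$ respondents are located too. Every rival is coherent, because both sides of (B.1) are the same function of $(T_R)_{R\subset[n-1]}$. Lemmas B.1 and C.1 then finish the proof.

Write $f(x,y)=1/(1+e_x)$, where

$$
e_x=\exp\big(c(x)+\sigma+\langle a(x),y_{-1}\rangle\big),\qquad a(x)=(2\beta_lx_l)_{l\ge2},
$$

$c(x)=-x_1-\sum_l\beta_lx_l^2$, and $\sigma=c(y)$. The map $x\mapsto(c(x),a(x))$ is injective. The variables $(\sigma,y_{-1})$ range over a set with nonempty interior, so identities among these functions extend meromorphically to $\mathbb C^d$.

Strengthen admissibility by requiring that, for each $i$, the sums $\sum_{j\in R}(a(x_j)-a(x_i))$ over $R\subset[k]\setminus\{i\}$ be distinct. This defines an open set of full measure. We repeat the proof of Lemma 1 with $k$ respondents, perturbing $\rho$ instead of $f$. Only surjectivity of the derivative needs a new argument.

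In case (a), put $I=[k]$. In cases (a) and (b), a linear dependence among the derivatives gives

$$
\sum_{R\cap I\ne\emptyset}c_R\prod_{j\in R}\frac1{1+e_{x_j'}}=\text{constant}+\mathbf 1\{\theta'=\theta\}\sum_{R\cap I\ne\emptyset}c_R\prod_{j\in R}\frac1{1+e_{x_j}} .
$$

Fix $i\in I$, multiply by $1+e_{x_i'}$, and restrict to a complex hyperplane on which $e_{x_i'}=-1$. No other denominator vanishes identically there. After clearing denominators, we obtain on this hyperplane

$$
\sum_{R\ni i}c_R\prod_{j\in[k]\setminus R}(1+e_{x_j'})=0 .
$$

There, $e_{x_j'}$ is a nonzero multiple of $\exp\langle a(x_j')-a(x_i'),y_{-1}\rangle$. The squarefree monomials in the $e_{x_j'}$, $j\neq i$, have distinct frequencies and are therefore linearly independent. The products in the last display form another basis of their span. Hence $c_R=0$ for all $R\ni i$, and so all coefficients vanish.

In case (c), $f(x_i,\cdot)-f(x_j,\cdot)$ has a pole and is therefore not constant, so the derivative is nonzero. ∎

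**Proof of Proposition 5.** Let $\mathcal Z$ be the product of two closed unit discs in $\mathbb C$, and let

$$
f\big((u,v),(u',v')\big)=\tfrac12+\tfrac18\operatorname{Re}(u\bar v'+v\bar u').
$$

Let $u$ be uniform. Let $v$ be independent of $u$, with density proportional to $1+\sum_{k\ge3}c_k\operatorname{Re}v^{k!}$, where $c_k=e^{-k!}$.

In real coordinates, $f(x,y)=\frac12+\frac18x^\top Oy$ with $O$ symmetric and orthogonal, $\mathbb E\zeta=0$, and $\mathbb E\zeta\zeta^\top=I/4$. The integral in (3.2) equals $\langle x'',x-x'\rangle/256$, so (3.2) holds. Given $n$, define a second model by reversing the sign of $c_K$, where $K>\max(n,3)$ and $(K-1)!>n^2$.

*The first $n$ rows have the same law.* The map $\tau$ involves only moments of order at most $n$, so it is the same in both models. It is invariant under a common rotation of $v_1,\dots,v_n$, because $u$ is uniform.

Given the respondents' types, the probability of a finite pattern in the first $n$ rows is a function of $\tau$ times a polynomial of degree at most $n^2$ in the $v_i$ and $\bar v_i$. Expand the joint density of the $v_i$ in monomials. A term that changes sign has rotation frequency $\sum_k\ell_kk!$, where $\sum_k|\ell_k|\le n$ and $\ell_K$ is odd. If $J\ge K$ is the largest index with $\ell_J\ne0$, this frequency has modulus at least $J!-n(J-1)!>n^2$. The term therefore contributes zero.

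*The two models differ.* Graphons that generate the same random graph admit a coupling $(\zeta,\zeta')$ of their types such that, for two independent copies, the link probabilities agree almost surely (Borgs, Chayes and Lovász, 2010). Here this means $\zeta_1^\top O\zeta_2=\zeta_1'^\top O\zeta_2'$.

Multiplying by $\zeta_2'$ and integrating out the second copy gives $\zeta'=L\zeta$ for a linear map $L$. Since $L\mathcal Z=\mathcal Z$, the map preserves volume, and the two densities must have the same maximum. Up to a common factor, the first has maximum $1+\sum_kc_k$. The second could attain this value only where $v^6=1$ and $v^{K!}=-1$, which is impossible. ∎
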